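\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Gp}{\mathcal{G}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\d}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Capacity-Constrained Barycenters of Three Measures:\\
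Universality, Instability, and Slow Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how capacity-constrained Wasserstein barycenters depend on their
capacities when feasibility, but not strict feasibility, is assumed. For three
or more inputs, the semicontinuity given by compactness cannot be improved.
This holds even if all inputs are uniform on $[0,1]$, the capacity densities
are smooth, and only one of them varies, as a quadratic polynomial in a
parameter. Along such families, a fixed sequence of moments of the feasible
barycenters can trace any map with closed graph and nonempty convex values in
the Hilbert cube. For the quadratic cost, fixed weights, and a fixed entropic
parameter $\epsilon\ge0$, the optimal value can be exactly any lower
semicontinuous function with values in a suitable interval. The barycenter is
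unique, but its set of discontinuities can be any meagre $F_\sigma$ set,
including one of full measure. Dual values over bounded potentials can
converge arbitrarily slowly as the bound grows. The same results hold with
strictly positive smooth capacity densities, for a suitable smooth input
measure. With two inputs, or with affine dependence on the parameter, the
value and the barycenter are continuous.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A Wasserstein barycenter averages probability measures $\nu_1,\ldots,\nu_p$ by
minimizing a weighted sum of transport costs \cite{agueh}. Its usefulness as
an average rests on stability. On a compact domain, the optimal value is
continuous in the inputs, and so is the barycenter wherever it is unique.
Quantitative estimates, and examples limiting them, are given in \cite{cdm}.

Capacity constraints require a transport plan to lie below a given measure;
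for two marginals, see \cite{km,kms}. Malagoda Gamage \cite{mg} introduced the
corresponding barycenter problem, with one capacity for each input. When the
problem is feasible and the capacities have bounded densities $h_i$, that
paper proves existence, strong duality, uniqueness after entropic
regularization, and convergence as the regularization vanishes. It lists
stability with respect to inputs and capacities, dual attainment, and
numerical methods as open directions. For the regularized problem without
capacities, continuous dual maximizers are obtained in \cite{mg2}.

This paper determines how much stability those hypotheses provide. Compactness
shows that the set of feasible barycenters has closed graph and that the
optimal value is lower semicontinuous. We prove that these properties are the
best possible for $p\ge3$, already along \emph{parabolas}
\[
h_3^t=k_0+tk_1+t^2k_2,\qquad k_0,k_1,k_2\in C^\infty([0,1]^2),\qquad 0\le t\le1.
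\]
Here the other capacities are smooth and fixed, and the problem is feasible
for every $t$. We construct two models. In the first, all inputs are Lebesgue
measure on $[0,1]$. In the second, all inputs equal one measure with a smooth
density and $\frac12\le h_i\le3$, so that no route is forbidden.

The first main result concerns feasible barycenters
(Theorem~\ref{thm:sets}). In each model there is a fixed sequence of moments
$S(\nu)$ with the following property. If $\Gamma(t)\subset[-1,1]^\N$ are
nonempty convex sets with closed graph, then along some parabola the image of
the feasible set under $S$ equals $\Gamma(t)$ for every $t$. In particular,
there is a parabola along which every choice of a feasible barycenter is
discontinuous at almost every $t$. No change of cost, weights, or regularizer
can remove this instability.

The second main result concerns the optimal value for the quadratic cost
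(Theorem~\ref{thm:values}). For fixed weights and entropic parameter
$\epsilon\ge0$, there is a nondegenerate interval such that every lower
semicontinuous function from $[0,1]$ into that interval is exactly the value
along some parabola. We also show that the possible discontinuity sets of the
barycenter are precisely the meagre $F_\sigma$ sets, and that the duality
theorems of \cite{mg} admit no rate in terms of the size of the potentials.
In the first model, computable smooth capacities can be feasible without
admitting any computable feasible barycenter. The number of inputs and the
degree of the parabola are both minimal (Proposition~\ref{prop:stable}). All
our examples lie on the boundary of feasibility: they become infeasible if the
capacities are multiplied by any number less than one.

The closest earlier construction is that of De Loera and Onn \cite{dlo}, who
represent every rational polytope by a three-way transportation problem. We
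borrow their device of copying a variable around a cycle with two marginals
and imposing equations with the third. A related contrast between two and
three directions is known in discrete tomography \cite{agt,vandalen}. These
finite results do not produce the discontinuities studied here. Indeed, on a
fixed finite space the capacities are right-hand sides of a linear program, so
the feasible set is Lipschitz in them wherever it is nonempty \cite{hoffman}.
Our task is to fit an infinite system into smooth capacities so that
arbitrarily remote equations keep their full effect, and then to control the
optimal value exactly. The use of a parabola is suggested by the classical
examples of convex functions that are discontinuous along a curved boundary
\cite[Section~10]{rockafellar}.

Section~\ref{sec:preliminaries} recalls the problem and records its general
continuity properties. Section~\ref{sec:system} builds a universal system of
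mass constraints, and Section~\ref{sec:models} realizes it by smooth
capacities. The main results are proved in Section~\ref{sec:universality} and
discussed in Section~\ref{sec:discussion}. An auxiliary estimate for two
inputs is given in Appendix~\ref{sec:appendix}.

\section{Capacity-constrained barycenters and semicontinuity}
\label{sec:preliminaries}

Let $K\subset[0,1]$ be compact and let $p\ge2$. Let the inputs
$\nu_1,\ldots,\nu_p$ and the reference measure $\eta$ be absolutely continuous
probability measures on $K$, with $\spt\eta=K$. Put $\xi_i=\nu_i\otimes\eta$
and $c(x,y)=\frac12|x-y|^2$. The weights $\lambda_i$ are positive and sum to
one. We write $\|\cdot\|$ for the total variation norm and
$\N=\{1,2,\ldots\}$. Continuity of measures refers to the weak topology unless
stated otherwise.

\begin{definition}[Feasible tuples and optimal values]
Let $h=(h_1,\ldots,h_p)$ with $0\le h_i\in L^\infty(\xi_i)$. A tuple
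$(\gamma_1,\ldots,\gamma_p)$ is \emph{feasible} if $0\le\gamma_i\le h_i\xi_i$,
the first marginal of $\gamma_i$ is $\nu_i$, and all second marginals equal
one measure $\nu$. The set of such $\nu$ is denoted by $\P_h$, and $h$ is
called feasible if $\P_h\ne\varnothing$. For $\epsilon\ge0$, set
\begin{equation}\label{eq:primal}
V_\epsilon(h):=\min_{(\gamma_i)\text{ feasible}}\
\sum_{i=1}^p\lambda_i\left[\int c\d\gamma_i+\epsilon\KL(\gamma_i\mid\xi_i)\right].
\end{equation}
\end{definition}

For feasible $h$ the minimum is attained, and the optimal tuple is unique if
$\epsilon>0$ \cite[Theorems~3.7 and~4.14]{mg}. In the present setting
uniqueness also holds at $\epsilon=0$. This is essentially the uniqueness
theorem of Korman and McCann \cite{km}, and we include a short proof.

\begin{lemma}[Uniqueness without regularization]\label{lem:unique}
If $h$ is feasible, then \eqref{eq:primal} has a unique optimal tuple for
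$\epsilon=0$.
\end{lemma}

\begin{proof}
Suppose that two optimal tuples differ in the $i$th plan, and take their
average. There are $\delta>0$ and a set $A\subset K^2$ of positive area on
which the Lebesgue density of its $i$th plan is at least $\delta$ away from
both bounds. Let $B(x,x',y,y')$ be the indicator of
$\{x,x'\}\times\{y,y'\}\subset A$, and put
\[
g(x,y)=\iint B(x,x',y,y')\,(x-x')(y-y')\d x'\d y'.
\]
Then $|g|\le\mathbf 1_A$, and both marginals of $g$ vanish by antisymmetry.
Two applications of Cauchy--Schwarz give $\int B\ge|A|^4>0$. Hence
\[
\int cg=-\int xy\,g=-\frac14\int B\,(x-x')^2(y-y')^2<0.
\]
Adding $\delta g$ to the $i$th plan contradicts optimality.
\end{proof}

We denote the barycenter, that is, the second marginal of the optimal tuple,
by $\nu_\epsilon(h)$. For $R>0$, define the restricted dual value
\begin{equation}\label{eq:dual}
D_\epsilon^R(h):=\epsilon+\sup\sum_{i=1}^p\lambda_i\left[\int\phi_i\d\nu_i
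-\int\Phi_{\epsilon,h_i(x,y)}\bigl(\phi_i(x)+\psi_i(y)-c(x,y)\bigr)\d\xi_i\right],
\end{equation}
where $\Phi_{\epsilon,b}(s)=\max_{0\le q\le b}\{sq-\epsilon(q\log q-q)\}$. The
supremum is over continuous potentials with $\sum_i\lambda_i\psi_i=0$ and
$\|\phi_i\|_\infty,\|\psi_i\|_\infty\le R$. The duality results
\cite[Theorems~3.9 and~4.15]{mg} say that
$D_\epsilon^R(h)\uparrow V_\epsilon(h)$ as $R\to\infty$, for all feasible $h$
and $\epsilon\ge0$.

A \emph{continuous family} is a family $(h^t)_{t\in[0,1]}$ of feasible,
uniformly bounded capacity densities such that each $t\mapsto h_i^t$ is
continuous in $L^1(\xi_i)$.

\begin{proposition}[Semicontinuity]\label{prop:semicontinuity}
Let $(h^t)$ be a continuous family and let $\epsilon\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The map $t\mapsto\P_{h^t}$ has closed graph and convex values.
\item The function $t\mapsto V_\epsilon(h^t)$ is lower semicontinuous.
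\item The barycenter $\nu_\epsilon(h^t)$ is continuous wherever the value is.
The discontinuity sets of both are meagre $F_\sigma$ sets.
\end{enumerate}
\end{proposition}

\begin{proof}
The constraints are linear and pass to weak limits, which gives (i). If
$t_k\to t$, the optimal tuples at $t_k$ have weak cluster points, all feasible
at $t$. The objective is weakly lower semicontinuous, so (ii) follows. If the
values converge to $V_\epsilon(h^t)$, every cluster point is the unique
optimal tuple at $t$. Finally, a real lower semicontinuous function is
continuous off a meagre set, and the discontinuity set of any map into a
metric space is $F_\sigma$.
\end{proof}

\begin{proposition}[Two stable cases]\label{prop:stable}
Let $(h^t)$ be a continuous family and let $\epsilon\ge0$. If $h^t$ is affine
in $t$, or if $p=2$, then the value and the barycenter are continuous on
$[0,1]$.
\end{proposition}

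\begin{proof}
In the affine case, taking convex combinations of feasible tuples shows that
the value is convex in $t$. A finite, convex, lower semicontinuous function on
$[0,1]$ is continuous, and Proposition~\ref{prop:semicontinuity}(iii) applies.
If $p=2$, the optimal plans are continuous in total variation by
Proposition~\ref{prop:two}. Their densities are uniformly bounded, so the
value is continuous as well.
\end{proof}

\section{A universal system of mass constraints}\label{sec:system}

\subsection{Linear inequalities at decreasing scales}

Let $Q=[-1,1]^\N$; all infinite products carry the product topology. An
\emph{integer form} is a nonzero finite integer combination of the coordinates
of $s\in Q$. Fix a sequence of integer forms
\[
L_n(s)=\sum_{j=1}^nl_{nj}s_j,\qquad\sum_{j=1}^n|l_{nj}|\le n,
\]
in which every integer form occurs infinitely often. For
$\theta\in\Theta:=\prod_n[-n,n]$, put
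\[
C(\theta):=\{s\in Q:L_n(s)\le\theta_n\text{ for all }n\},
\qquad
\Theta_*:=\{\theta\in\Theta:C(\theta)\ne\varnothing\}.
\]
The choice $\theta_n=n$ makes the $n$th inequality vacuous. We write
$\theta^\circ=(n)_{n\in\N}$, so that $C(\theta^\circ)=Q$.

Let $\sigma>0$ be a small constant, to be fixed in Section~\ref{sec:models}.
At \emph{level} $n$ we introduce variables $z_{n,0},\ldots,z_{n,n}$ with the
bounds
\[
|z_{n,0}|\le\sigma n2^{-n},\qquad|z_{n,j}|\le\sigma2^{-n}\quad(1\le j\le n),
\]
and the equations
\[
z_{n,j}-2z_{n+1,j}=0\quad(1\le j\le n),
\qquad
z_{n,0}+\sum_{j=1}^nl_{nj}z_{n,j}=\sigma2^{-n}(\theta_n-n).
\]
Indexing variables by $a$ and equations by $v$, we abbreviate this system as
\begin{equation}\label{eq:system}
\sum_aA_{va}z_a=b_v(\theta),\qquad|z_a|\le u_a.
\end{equation}

\begin{lemma}[Solutions of the rescaled system]\label{lem:system}
For $\theta\in\Theta$, the solutions of \eqref{eq:system} are exactly
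\begin{equation}\label{eq:solutions}
z_{n,j}=\sigma2^{-n}s_j\quad(1\le j\le n),\qquad
z_{n,0}=\sigma2^{-n}\bigl(\theta_n-n-L_n(s)\bigr),\qquad s\in C(\theta).
\end{equation}
\end{lemma}

\begin{proof}
The equations force these formulas for some real sequence $s$. The bounds with
$j\ge1$ say that $s\in Q$. The bound on $z_{n,0}$ says that
$\theta_n-2n\le L_n(s)\le\theta_n$. The left inequality is automatic, because
$\theta_n\le n$ and $L_n\ge-n$ on $Q$.
\end{proof}

\subsection{Reduction to three partitions}

Put $N_a=\sum_v|A_{va}|$. By inspection, either $N_a=1$ or the variable $a$
occurs in at least two equations. The sum of $N_a$ over the variables of level
$n$ is at most $5n$.

Fix $a$ and write $N=N_a$. List the equations containing $a$ as
$v_1,\ldots,v_N$, with each $v$ repeated $|A_{va}|$ times consecutively, and
set $v_{N+k}=v_k$ for $1\le k\le N$. Attach to $a$ a cycle of $4N$
\emph{cells}
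\[
e_1^+,\ e_1^-,\ e_2^+,\ e_2^-,\ \ldots,\ e_{2N}^+,\ e_{2N}^-.
\]
Each such cell $e$ inherits the level of $a$ and the number $u_e:=u_a$. Let
$E$ be the set of all cells. We partition $E$ into \emph{groups} in three
ways, and give each group $G$ a \emph{demand} $m_G(\theta)$.
\begin{itemize}
\item $\Gp_1$ consists of the pairs $\{e_k^+,e_k^-\}$, with demand $2u_a$.
\item $\Gp_2$ consists of the pairs $\{e_k^-,e_{k+1}^+\}$, with indices modulo
$2N$ and demand $2u_a$.
\item $\Gp_3$ has four groups $G(v,r,\pm)$, $r\in\{1,2\}$, for each equation
$v$. The cell $e_k^\pm$ of the variable $a$ belongs to
$G(v_k,r,\pm\sgn A_{v_ka})$, where $r=1$ if $k\le N$ and $r=2$ otherwise. The
demand of $G(v,r,\pm)$ is $\sum_a|A_{va}|u_a\pm b_v(\theta)$.
\end{itemize}
There are at most $20n$ cells of level $n$, and each group meets at most two
consecutive levels. If $G$ contains a cell of level $n$, then
$m_G(\theta)=O(\sigma n2^{-n})$, uniformly on $\Theta$. Only the demands in
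$\Gp_3$ depend on $\theta$, and
\[
\sum_{G\in\Gp_i}m_G(\theta)=\sum_{e\in E}u_e=:M=O(\sigma)\qquad(i=1,2,3).
\]

The next lemma adapts the cycle construction of \cite{dlo}.

\begin{lemma}[Three-partition representation]\label{lem:partitions}
The nonnegative solutions $(\varrho_e)_{e\in E}$ of
\begin{equation}\label{eq:groups}
\sum_{e\in G}\varrho_e=m_G(\theta)\qquad(G\in\Gp_i,\ i=1,2,3)
\end{equation}
are exactly the families with $\varrho_{e_k^\pm}=u_a\pm z_a$ on the cycle of
$a$, where $z$ solves \eqref{eq:system}. In particular, $\varrho_e\le2u_e$.
\end{lemma}

\begin{proof}
The constraints from $\Gp_1$ and $\Gp_2$ say that the masses on the cycle of
$a$ alternate between $u_a+z_a$ and $u_a-z_a$, for some $z_a$. Nonnegativity
means $|z_a|\le u_a$. The total mass of $G(v,r,\pm)$ is then
$\sum_a|A_{va}|u_a\pm\sum_aA_{va}z_a$.
\end{proof}

\subsection{Additive labels}

Each equation has been imposed four times. This redundancy yields potentials
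that will enforce \eqref{eq:groups} without forbidding any route.

\begin{lemma}[Additive labels]\label{lem:labels}
There are functions $\ell_1,\ell_2,\ell_3:E\to\R$ and constants $c_0,C_0>0$,
all independent of $\sigma$, such that $\ell_1+\ell_2+\ell_3=0$, the nonempty
fibres of $\ell_i$ are exactly the groups of $\Gp_i$, and
\begin{equation}\label{eq:label-size}
c_04^{-n}\le|\ell_i(e)|\le C_0n2^{-n}\qquad\text{for every cell $e$ of level $n$.}
\end{equation}
\end{lemma}

\begin{proof}
Take independent random variables $X_{v,0},X_{v,1},X_{v,2}$ for each equation
$v$ and $X_a$ for each variable $a$, uniform on $[0,2^{-n}]$ at level $n$.
Define
\[
\ell_3=X_{v,r}\ \text{ on }G(v,r,-),\qquad
\ell_3=X_{v,r}+(-1)^rX_{v,0}\ \text{ on }G(v,r,+).
\]
On each cycle $\sum_k(\ell_3(e_k^+)-\ell_3(e_k^-))=0$, since the terms $k$ and
$N+k$ cancel. Set $\ell_2(e_1^+)=X_a$ on the cycle of $a$. Then determine
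$\ell_1$ and $\ell_2$ successively around the cycle, requiring that the three
labels sum to zero and that $\ell_i$ be constant on the pairs of $\Gp_i$. This
gives
\[
\ell_2(e_{k+1}^+)=\ell_2(e_k^+)+\ell_3(e_k^+)-\ell_3(e_k^-),
\]
so the definition closes up consistently.

Each label is a linear form in the random variables. We claim that distinct
groups of the same partition have distinct forms, and therefore almost surely
distinct labels. This is clear for $\Gp_3$. It is also clear for pairs on
different cycles, because of the term $\pm X_a$. For two pairs on the same
cycle, the difference of the labels is, up to sign, the alternating sum of
$\ell_3$ over a nonempty proper arc $J$ of that cycle. Suppose that this form
is zero. The cells of the cycle in $G(v,r,\pm)$ all have the sign
$\pm\sgn A_{va}$. Comparing coefficients of $X_{v,0},X_{v,1},X_{v,2}$, we see
that $J$ contains equally many cells from each of the four groups of $v$.

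If $N_a=1$, this forces $J$ to be the whole cycle. Otherwise the cycle
consists of consecutive segments $B_1,\ldots,B_m,B_1',\ldots,B_m'$ with
$m\ge2$, where $B_j$ and $B_j'$ belong to the same equation. We have
$|B_j|=|B_j'|$ and $|J\cap B_j|=|J\cap B_j'|$. For some $j$, the arc $J$ meets
both $B_j$ and $B_j'$. For every $k\ne j$, it must then contain one of
$B_k,B_k'$, and hence both. Repeating the argument with such a $k$ in place of
$j$ shows that $J$ is the whole cycle. This contradiction proves the claim.

On a cycle of level $n$ we have $|\ell_3|\le2^{2-n}$, and the cycle has at
most $20n$ cells. This gives the upper bound in \eqref{eq:label-size}. Each
label at level $n$ contains, with coefficient $\pm1$, a variable uniform on an
interval of length at least $2^{-n}$. Thus $|\ell_i(e)|\le4^{-n}$ has
probability at most $2^{1-n}$. By the Borel--Cantelli lemma, almost surely
this happens for only finitely many labels. Almost surely no label is zero, so
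the lower bound follows.
\end{proof}

\section{Smooth capacities: uniform and positive models}\label{sec:models}

From now on $p\ge3$, and we put $\Gp_i=\Gp_1$ for $i>3$. We identify smooth
Lebesgue densities with the measures they define.

Place disjoint open intervals $I_e$ consecutively in $(0,\frac18)$, in order
of level. Their length at level $n$ is a fixed small multiple of $n^{-3}$. Let
$Y_e$ be the closed middle third of $I_e$, and put
\[
Y_G=\bigcup_{e\in G}Y_e,\qquad W=\bigcup_{e\in E}Y_e.
\]
By rescaling fixed bump functions, choose smooth probability densities $g_e$
with support $Y_e$, and smooth cutoffs $0\le\omega_e\le1$ supported in $I_e$
and equal to one on $Y_e$. For every $r$,
\begin{equation}\label{eq:bumps}
\|g_e\|_{C^r}+\|\omega_e\|_{C^r}=O_r\bigl(n^{3(r+1)}\bigr)\qquad\text{at level }n.
\end{equation}
Let $\zeta_0,\zeta_1\le5$ be smooth probability densities with supports
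$Z_0=[\frac14,\frac12]$ and $Z_1=[\frac34,1]$, and let $Z=Z_0\cup Z_1$.
Finally, set $j(1)=0$ and $j(2)=j(3)=1$.

Bounded capacity densities allow little mass to pass between small sets. We
therefore freeze most of each plan in a saturated background, and let the
remainder carry the system \eqref{eq:groups}.

\begin{proposition}[Smooth realization]\label{prop:models}
For sufficiently small $\sigma$, there are data
$\nu_1=\cdots=\nu_p=\eta=\mu$, $K=\spt\mu$, and
$h_i^\theta\in C^\infty([0,1]^2)$, $\theta\in\Theta_*$, of each of the
following two kinds.
\begin{itemize}
\item \emph{Uniform model:} $\mu$ is Lebesgue measure on $[0,1]$ and
$0\le h_i^\theta\le5$.
\item \emph{Positive model:} $\mu$ has a $C^\infty$ density and
$\frac12\le h_i^\theta\le3$.
\end{itemize}
Both models have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Only $h_3^\theta$ depends on $\theta$. It has the form
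$h_3^\theta=H_0+\sum_n\theta_nH_n$ with smooth $H_n$ and
$\sum_nn\|H_n\|_{C^r}<\infty$ for every $r$.
\item There are probability measures $\alpha_G$, finite measures
$\kappa_G\ge\sum_{e\in G}2u_eg_e$ on $Y_G$, and background measures
$\beta_i^\theta$, such that the feasible tuples for $h^\theta$ are exactly
those of the form
\begin{equation}\label{eq:blocks}
\gamma_i=\beta_i^\theta+\sum_{G\in\Gp_i}\pi_{i,G},\qquad
0\le\pi_{i,G}\le\alpha_G\otimes\kappa_G,
\end{equation}
where $\pi_{i,G}$ has first marginal $m_G(\theta)\alpha_G$, and the second
marginal $\varrho$ of $\sum_G\pi_{i,G}$ is independent of $i$.
\item The measures $\alpha_G$ and $\kappa_G$ do not depend on $\theta$. The map
$\theta\mapsto\beta_i^\theta$ is continuous in total variation, and the second
marginal $\nu^0$ of $\beta_i^\theta$ depends on neither $i$ nor $\theta$.
\end{enumerate}
\end{proposition}

Tuples of the form \eqref{eq:blocks} exist for every $\theta\in\Theta_*$.
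Indeed, Lemmas~\ref{lem:system} and~\ref{lem:partitions} provide a nonnegative
solution of \eqref{eq:groups}, and for any such solution one can take
\begin{equation}\label{eq:product}
\pi_{i,G}=\alpha_G\otimes\sum_{e\in G}\varrho_eg_e.
\end{equation}
It suffices to prove the proposition for $p=3$. For $i>3$ we copy the first
capacity and apply the result to the triple of inputs $(i,2,3)$.

\subsection{Uniform inputs}

\begin{proof}[Proof of Proposition~\ref{prop:models} for the uniform model]
For each group $G$, let $\alpha_G=g_e$ for one chosen $e\in G$, and let
$\kappa_G=\sum_{e\in G}2u_eg_e$. Put
$a_i^\theta=\sum_{G\in\Gp_i}m_G(\theta)\alpha_G$. Choose a smooth
$\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac18]$ and has integral
$(1-M)/2$. Define
\begin{align*}
\beta_i^\theta(x,y)&=\chi(x)\zeta_{j(i)}(y)
+\bigl(1-\chi(x)-a_i^\theta(x)\bigr)\zeta_{1-j(i)}(y),\\
h_i^\theta(x,y)&=\beta_i^\theta(x,y)+\sum_{G\in\Gp_i}\alpha_G(x)\kappa_G(y).
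\end{align*}
By \eqref{eq:bumps}, the terms of level $n$ in these series have total $C^r$
norm at most $\sigma2^{-n}$ times a polynomial in $n$. This gives (i) and the
continuity in (iii). For $\theta\in\Theta_*$ the demands are nonnegative.
Hence, for small $\sigma$, we have $0\le a_i^\theta\le\frac12$,
$\beta_i^\theta\ge0$, and $0\le h_i^\theta\le5$.

The marginals of $\beta_i^\theta$ are $1-a_i^\theta$ and
$\nu^0=\frac{1-M}2(\zeta_0+\zeta_1)$. Thus all tuples of the form
\eqref{eq:blocks} are feasible.

Conversely, let $(\gamma_i)$ be feasible with second marginal $\nu$. For
$x>\frac18$ we have $\int h_i^\theta(x,y)\d y=1$, so $\gamma_i$ equals its
capacity on $(\frac18,1]\times K$. The $i$th input can reach $Z_{j(i)}$ only
from such $x$. Hence $\nu=\nu^0$ on $Z_{j(i)}$, and taking $i=1,2$ gives
$\nu=\nu^0$ on $Z$. But $\nu^0$ is the second marginal of the entire capacity
on $K\times Z$. Therefore $\gamma_i=\beta_i^\theta$ on $K\times Z$ for every
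$i$. The remainder is dominated by $\sum_G\alpha_G\otimes\kappa_G$ and has
first marginal $a_i^\theta$. Since the $\alpha_G$, $G\in\Gp_i$, have disjoint
supports, it splits as in \eqref{eq:blocks}.
\end{proof}

\subsection{Strictly positive capacities}

\begin{proof}[Proof of Proposition~\ref{prop:models} for the positive model]
Write $\sigma=\tau^3$ and put $\mu_e=\tau2^{-n/3}$ at level $n$. Define
\[
\mu=\sum_e\mu_eg_e+w(\zeta_0+\zeta_1),\qquad 2w=1-\sum_e\mu_e=1-O(\tau).
\]
This is a smooth probability density by \eqref{eq:bumps}. Let
\[
\alpha_G=\mu|_{Y_G}/\mu(Y_G),\qquad\kappa_G=\mu(Y_G)\,\mu|_{Y_G},
\]
so that $\alpha_G\otimes\kappa_G$ is the restriction of $\mu\otimes\mu$ to
$Y_G\times Y_G$. For small $\tau$ we have $2u_e\le2\tau^3n2^{-n}\le\mu_e^2$,
which gives the required lower bound on $\kappa_G$.

\emph{The capacities.} Regard the labels of Lemma~\ref{lem:labels} as
functions on $W$. For $x\in Y_G$ with $G\in\Gp_i$, put
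\begin{gather*}
a_i^\theta(x)=\frac{m_G(\theta)}{\mu(Y_G)},\qquad
r_i^\pm(x)=\mu\bigl\{y\in W:\pm(\ell_i(y)-\ell_i(x))>0\bigr\},\\
d_i^\theta(x)=\frac{1-r_i^+(x)-a_i^\theta(x)}{w}.
\end{gather*}
Since $\int_Wa_i^\theta\d\mu=M$, the number $\bar d_i=\int_Wd_i^\theta\d\mu$
is independent of $\theta$. With $b=1-M/(2w)$, define $h_i^\theta(x,y)$ by the
table
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & y\in W & y\in Z_{j(i)} & y\in Z_{1-j(i)}\\ \hline
x\in W & 1 & 1 & d_i^\theta(x)\\
x\in Z & (1-r_i^-(y))/(2w) & b/(2w) & (b-\bar d_i)/(2w)
\end{array}
\]
As $\tau\to0$, the entry $d_i^\theta$ tends uniformly to $2$ and the others to
$1$. Thus $\frac12\le h_i^\theta\le3$ for small $\tau$.

\emph{Smooth extension.} By \eqref{eq:label-size}, for large $n$ every label
of level $n$ is smaller in absolute value than every label of level at most
$n/3$. Consequently, on the cells of level $n$,
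\[
r_i^\pm=\mu\{y\in W:\pm\ell_i(y)>0\}+O(n2^{-n/9}),
\qquad a_i^\theta=O(n2^{-2n/3}).
\]
Consider any function equal to a constant $f_e$ on each $Y_e$, where
$f_e\to f_\infty$ exponentially in the level. By \eqref{eq:bumps}, it has the
smooth extension $f_\infty+\sum_e(f_e-f_\infty)\omega_e$. This extension is
linear and preserves upper and lower bounds. Apply it to $d_i^\theta$ and
$r_i^-$. Then join the entries of the table using, in each variable, a smooth
partition of unity whose three members equal one on $[0,\frac18]$, $Z_0$, and
$Z_1$, respectively. We obtain $h_i^\theta\in C^\infty([0,1]^2)$ with the same
bounds. The coordinate $\theta_n$ enters only through $a_3^\theta$ on cells of
level $n$, with coefficient $O(2^{-2n/3})$. This proves (i).

\emph{The background.} Choose $\Lambda>\sup_{i,e}|\ell_i(e)|$. Set
$\phi_i=\psi_i=\ell_i$ on $W$, set $\phi_i=-3\Lambda$ on $Z$, and let
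\[
(\psi_1,\psi_2,\psi_3)=
\begin{cases}
(-2\Lambda,\Lambda,\Lambda)&\text{on }Z_0,\\
(2\Lambda,-\Lambda,-\Lambda)&\text{on }Z_1.
\end{cases}
\]
Then $\sum_i\psi_i=0$, and
$\{\psi_i(y)=\phi_i(x)\}=\bigcup_{G\in\Gp_i}Y_G\times Y_G$. Let
$\beta_i^\theta$ be the restriction of the capacity $h_i^\theta\,\mu\otimes\mu$
to
\[
\{\psi_i(y)>\phi_i(x)\}
=\bigl(Z\times(W\cup Z)\bigr)\cup\bigl(W\times Z_{1-j(i)}\bigr)
\cup\{(x,y)\in W^2:\ell_i(y)>\ell_i(x)\}.
\]
From the table, the second marginal of $\beta_i^\theta$ has $\mu$-density $1$
on $W$ and $b$ on $Z$. This proves (iii) and shows that $\beta_i^\theta$ has
mass $1-M$. Its first marginal has $\mu$-density
$r_i^++wd_i^\theta=1-a_i^\theta$ on $W$, and therefore has mass $2w$ on $Z$.
Its density on $Z$ is constant, so it equals one there. It follows that all
tuples of the form \eqref{eq:blocks} are feasible.

\emph{Rigidity.} Let $(\gamma_i^\circ)$ be one such tuple, and let
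$(\gamma_i)$ be any feasible tuple. The marginal constraints and
$\sum_i\psi_i=0$ give
\[
\sum_{i=1}^3\int\bigl(\psi_i(y)-\phi_i(x)\bigr)\d(\gamma_i^\circ-\gamma_i)=0.
\]
Where the integrand is positive, $\gamma_i^\circ$ equals the capacity and so
dominates $\gamma_i$. Where it is negative, $\gamma_i^\circ$ vanishes. All
contributions are thus nonnegative, and $\gamma_i=\gamma_i^\circ$ outside
$\bigcup_GY_G\times Y_G$. The first marginal constraint now gives
\eqref{eq:blocks}.
\end{proof}

\section{Universality and instability}\label{sec:universality}

Throughout this section, $p\ge3$ and we work in either model of
Proposition~\ref{prop:models}.

\begin{definition}[Parabolas of capacities]
A \emph{parabola} is a family $h^t=h^{\theta(t)}$, $t\in[0,1]$, where
$\theta(t)\in\Theta_*$ and each $\theta_n(t)$ is a polynomial of degree at
most two.
\end{definition}

Since $|\theta_n(t)|\le n$ on $[0,1]$, the coefficients of $\theta_n$ are
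$O(n)$. Proposition~\ref{prop:models}(i) therefore gives
$h_3^t=k_0+tk_1+t^2k_2$ with $k_0,k_1,k_2\in C^\infty([0,1]^2)$. In
particular, a parabola is a continuous family.

\subsection{Feasible barycenters}

Let $e(j)$ be the cell $e_1^+$ of the variable $z_{j,j}$. Define
$S=(S_j)_{j\in\N}$ by
\[
S_j(\nu):=\sigma^{-1}2^j\int\omega_{e(j)}\d(\nu-\nu^0)-1.
\]
On probability measures, each $S_j$ is the integral of a fixed smooth
function. Thus $S$ is affine and weakly continuous.

For a feasible tuple \eqref{eq:blocks} we have $\nu=\nu^0+\varrho$, and the
masses $\varrho_e=\varrho(Y_e)$ solve \eqref{eq:groups}. Conversely, every
nonnegative solution arises through \eqref{eq:product}. By
Lemmas~\ref{lem:system} and~\ref{lem:partitions}, $S(\nu)$ is the point $s$ in
\eqref{eq:solutions}. Hence
\begin{equation}\label{eq:image}
S(\P_{h^\theta})=C(\theta)\qquad(\theta\in\Theta_*).
\end{equation}

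\begin{theorem}[Universality of the feasible set]\label{thm:sets}
Let $\Gamma(t)\subset Q$, $t\in[0,1]$, be nonempty sets. There is a parabola
with
\[
S(\P_{h^t})=\Gamma(t)\qquad\text{for every }t\in[0,1]
\]
if and only if each $\Gamma(t)$ is convex and the graph
$\Gamma=\{(t,s):s\in\Gamma(t)\}$ is closed.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:semicontinuity}(i) and
compactness. For sufficiency, let $(t_0,s^0)\in([0,1]\times Q)\setminus\Gamma$.
A continuous linear functional on $\R^\N$ involves finitely many coordinates.
Separation and rational approximation therefore give an integer form $L$ and a
number $b$ with
\[
\max_{\Gamma(t_0)}L<b<L(s^0).
\]
The compact set $\{(t,s)\in\Gamma:L(s)\ge b\}$ contains no point with $t=t_0$.
For large $R$, the inequality
\[
L(s)\le P(t):=b+R(t-t_0)^2
\]
thus holds on $\Gamma$. It fails in a neighbourhood of $(t_0,s^0)$. By the
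Lindel\"of property, $\Gamma$ is defined in $[0,1]\times Q$ by countably many
such inequalities $L^{(k)}(s)\le P_k(t)$.

Choose distinct indices $n_k\ge\max_{[0,1]}|P_k|$ with $L_{n_k}=L^{(k)}$. Set
$\theta_{n_k}=P_k$, and set $\theta_n=n$ for all other $n$. Then
$C(\theta(t))=\Gamma(t)$, and \eqref{eq:image} finishes the proof.
\end{proof}

\begin{remark}[Varying one input instead]
Theorem~\ref{thm:sets} also holds with all capacity measures fixed and only
the third input varying. Keep the measures $h_i^{\theta^\circ}\mu\otimes\mu$
and set
\[
\nu_3^\theta=\bigl(1+a_3^\theta-a_3^{\theta^\circ}\bigr)\mu .
\]
This is a probability measure whose $\mu$-density is smooth and, for small
$\sigma$, lies in $[\frac12,2]$. The capacity densities therefore remain
smooth and bounded. Both proofs of Proposition~\ref{prop:models}(ii) apply
with the background $\beta_i^{\theta^\circ}$, because the mass left after
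removing it is again $a_i^\theta\mu$. Thus \eqref{eq:image} persists, and
$\nu_3^{\theta(t)}$ is quadratic in $t$.
\end{remark}

\subsection{Optimal barycenters and optimal values}

Fix the weights and $\epsilon\ge0$, and abbreviate
$V(\theta)=V_\epsilon(h^\theta)$. The set
$\mathcal D=\{(s,\theta)\in Q\times\Theta:s\in C(\theta)\}$ is compact. For
$(s,\theta)\in\mathcal D$, let $F(s,\theta)$ be the minimum of the objective
in \eqref{eq:primal} over the tuples that are feasible for $h^\theta$ and
satisfy $S(\nu)=s$. Then
\begin{equation}\label{eq:reduced}
V(\theta)=\min_{s\in C(\theta)}F(s,\theta)
=F\bigl(S(\nu_\epsilon(h^\theta)),\theta\bigr).
\end{equation}

\begin{lemma}[Continuity of the reduced objective]\label{lem:reduced}
The function $F$ is continuous on $\mathcal D$. Consequently, $V$ is lower
semicontinuous on $\Theta_*$.
\end{lemma}

\begin{proof}
Lower semicontinuity of $F$ follows from compactness, as in
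Proposition~\ref{prop:semicontinuity}. Let $(s^k,\theta^k)\to(s,\theta)$ in
$\mathcal D$, and let $\gamma$ be a tuple of the form \eqref{eq:blocks}
attaining $F(s,\theta)$. It suffices to approximate $\gamma$ in total
variation by tuples admissible for $F(s^k,\theta^k)$. Indeed, all densities
relative to $\mu\otimes\mu$ are at most $5$, so the objectives then converge.

The pair $(s^k,\theta^k)$ determines cell masses $\varrho_e^k\in[0,2u_e]$, and
$\varrho_e^k\to\varrho_e$ by \eqref{eq:solutions}. Let $E_N$ be the finite set
of cells of level at most $N$, and put
$\delta_k=k^{-1}+\max_{E_N}|\varrho_e^k-\varrho_e|^{1/2}$. For $e\in E_N$,
define $\widehat\varrho_e^{\,k}$ by
\[
\varrho_e^k=(1-\delta_k)\varrho_e+\delta_k\widehat\varrho_e^{\,k}.
\]
Then $\widehat\varrho_e^{\,k}\to\varrho_e$, and
$\widehat\varrho_e^{\,k}-\varrho_e$ has the sign of $\varrho_e^k-\varrho_e$.
Hence $\widehat\varrho_e^{\,k}\in[0,2u_e]$ for large $k$. Define a measure
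$\varrho^k$ on $W$ by
\[
\varrho^k|_{Y_e}=
\begin{cases}
(1-\delta_k)\varrho|_{Y_e}+\delta_k\widehat\varrho_e^{\,k}g_e,&e\in E_N,\\
\varrho_e^kg_e,&e\notin E_N.
\end{cases}
\]
Since $\varrho|_{Y_G}\le\kappa_G$, we have $\varrho^k|_{Y_G}\le\kappa_G$ for
every group. Put
\[
\pi_{i,G}^k=
\begin{cases}
(1-\delta_k)\pi_{i,G}
+\delta_k\,\alpha_G\otimes\sum_{e\in G}\widehat\varrho_e^{\,k}g_e,&G\subset E_N,\\
\alpha_G\otimes\varrho^k|_{Y_G},&\text{otherwise}.
\end{cases}
\]
This measure is dominated by $\alpha_G\otimes\kappa_G$, and its marginals are
$m_G(\theta^k)\alpha_G$ and $\varrho^k|_{Y_G}$. It therefore defines an
admissible tuple $\gamma^k$ through \eqref{eq:blocks}. By
Proposition~\ref{prop:models}(iii),
\[
\limsup_{k\to\infty}\|\gamma_i^k-\gamma_i\|\le4\sum_{e\notin E_{N-1}}u_e .
\]
The right side tends to zero as $N\to\infty$, and a diagonal choice gives the
required approximation. The statement about $V$ follows from
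\eqref{eq:reduced} and compactness of $\mathcal D$.
\end{proof}

We obtain a converse to Proposition~\ref{prop:semicontinuity}(iii).

\begin{theorem}[Prescribed discontinuities]\label{thm:discontinuity}
For every meagre $F_\sigma$ set $D\subset[0,1]$, there is a parabola with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item No selection $t\mapsto\nu^t\in\P_{h^t}$ is weakly continuous at any
point of $D$.
\item For all weights and all $\epsilon\ge0$, the discontinuity sets of
$V_\epsilon(h^t)$ and $\nu_\epsilon(h^t)$ both equal $D$.
\end{enumerate}
In particular, both can be discontinuous at almost every $t$.
\end{theorem}

\begin{proof}
If $D$ is empty, take a constant family. Otherwise write $D=\bigcup_jD_j$,
with each $D_j$ nonempty, closed, and nowhere dense. Apply
Theorem~\ref{thm:sets} to $\Gamma(t)=\prod_j\Gamma_j(t)$, where
\[
\Gamma_j(t)=
\begin{cases}
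[-1,1],&t\in D_j,\\
\bigl\{\sin\bigl(1/\dist(t,D_j)\bigr)\bigr\},&t\notin D_j.
\end{cases}
\]
In every neighbourhood of a point of $D_j$, the function $\dist(\cdot,D_j)$
takes all sufficiently small positive values. Thus $S_j(\nu^t)$ takes both
values $\pm1$ there, for every selection. This proves (i).

In particular the barycenter is discontinuous on $D$, and so is the value by
Proposition~\ref{prop:semicontinuity}(iii). If $t_0\notin D$, then
$\Gamma(t_0)$ is a single point. Since the graph is compact,
$S(\nu_\epsilon(h^t))$ is continuous at $t_0$. By \eqref{eq:reduced} and
Lemma~\ref{lem:reduced}, the value is continuous at $t_0$, and hence so is the
barycenter. For the last assertion, take $D$ to be a union of Cantor sets
whose measures tend to one.
\end{proof}

The value itself can be prescribed exactly. Here each new inequality also
perturbs the objective, so the inequalities must be chosen successively.

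\begin{theorem}[Universality of the optimal value]\label{thm:values}
For all weights and all $\epsilon\ge0$, there are numbers $V_-<V_+$ with the
following property. A function $U:[0,1]\to[V_-,V_+]$ satisfies
\[
V_\epsilon(h^t)=U(t)\qquad\text{for every }t\in[0,1]
\]
along some parabola if and only if it is lower semicontinuous.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:semicontinuity}(ii).

\emph{Choice of the interval.} The optimal tuple at $\theta^\circ$ is unique,
so $F(\cdot,\theta^\circ)$ has a unique minimizer $s^*\in Q$. Choose
$L(s)=s_1$ or $L(s)=-s_1$ so that $L(s^*)>-1$, and let
$\mathcal N=\{n:L_n=L\}$. We use only parameters with $\theta_n\in[-1,n]$ for
$n\in\mathcal N$ and $\theta_n=n$ otherwise. For these,
\[
C(\theta)=\{s\in Q:L(s)\le r(\theta)\},\qquad
r(\theta):=\min\Bigl\{1,\inf_{n\in\mathcal N}\theta_n\Bigr\}.
\]
On the compact set of pairs with $-1\le r\le r(\theta)$, define
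\[
\Psi(r,\theta)=\min\{F(s,\theta):s\in Q,\ L(s)\le r\}.
\]
The set over which we minimize depends continuously on $r$. By
Lemma~\ref{lem:reduced}, $\Psi$ is therefore uniformly continuous. It is
nonincreasing in $r$, and $V(\theta)=\Psi(r(\theta),\theta)$. By the choice of
$L$, we can fix
\[
\Psi(1,\theta^\circ)<V_-<V_+<\Psi(-1,\theta^\circ).
\]

\emph{Successive approximation.} Let $U$ be lower semicontinuous. Choose
continuous functions $U_k<U$, $k\ge0$, that converge pointwise to $U$, with
$U_0<V(\theta^\circ)$. We construct curves $\theta^k(t)$, with coordinates of
degree at most two, such that
\begin{equation}\label{eq:induction}
U_k(t)<V(\theta^k(t))<U(t),\qquad\Psi(-1,\theta^k(t))>V_+
\qquad(0\le t\le1).
\end{equation}
We also choose integers $0=n_0<n_1<\cdots$. The curve $\theta^{k+1}$ will
differ from $\theta^k$ only in coordinates $n_k<n\le n_{k+1}$. For $k\ge1$, we
take $n_k$ so large that
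\begin{equation}\label{eq:tail}
|F(s,\theta)-F(s,\theta')|\le1/k
\end{equation}
whenever $(s,\theta),(s,\theta')\in\mathcal D$ and $\theta,\theta'$ agree up to
index $n_k$. This is possible by uniform continuity. Start with
$\theta^0(t)=\theta^\circ$.

Suppose that $\theta^k$ and $n_k$ are given. Only finitely many coordinates
have been changed, so $r(\theta^k(t))$ is continuous. Since $U$ is lower
semicontinuous, the set
\[
O=\bigl\{(t,r):-1<r<r(\theta^k(t)),\quad
U_{k+1}(t)<\Psi(r,\theta^k(t))<U(t)\bigr\}
\]
is open in $[0,1]\times\R$. For each $t$, the function
$\Psi(\cdot,\theta^k(t))$ decreases continuously from above $U(t)$ to below
$U(t)$. Every vertical section of $O$ is thus a nonempty interval. A partition
of unity gives a continuous function $f$ whose graph lies in $O$.

By uniform continuity and compactness, $f$ can be approximated uniformly from
above by minima of finitely many polynomials of the form
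$f(t_0)+\delta+R(t-t_0)^2$. Choose such polynomials $P_1,\ldots,P_m\ge f$ so
that the graph of $P=\min_jP_j$ still lies in $O$. Obtain $\theta^{k+1}$ by
placing them in distinct coordinates $n\in\mathcal N$ that exceed $n_k$ and
$\max_j\max_{[0,1]}|P_j|$. Then $r(\theta^{k+1}(t))=P(t)$.

As these $m$ indices tend to infinity, we have, uniformly in $t$,
\begin{gather*}
V(\theta^{k+1}(t))=\Psi(P(t),\theta^{k+1}(t))\longrightarrow\Psi(P(t),\theta^k(t)),\\
\Psi(-1,\theta^{k+1}(t))\longrightarrow\Psi(-1,\theta^k(t)).
\end{gather*}
The limits satisfy the strict inequalities required in \eqref{eq:induction} at
step $k+1$. The margins are uniform, because a positive lower semicontinuous
function on $[0,1]$ has a positive minimum. Sufficiently large indices
therefore give \eqref{eq:induction}, and we then choose $n_{k+1}$.

\emph{Passage to the limit.} Each coordinate is changed at most once, so the
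limit $\theta(t)$ defines a parabola. Lower semicontinuity gives
\[
V(\theta(t))\le\liminf_kV(\theta^k(t))\le U(t).
\]
On the other hand, $C(\theta(t))\subset C(\theta^k(t))$, and the two
parameters agree up to index $n_k$. By \eqref{eq:tail},
\[
V(\theta(t))\ge V(\theta^k(t))-1/k>U_k(t)-1/k.
\]
Letting $k\to\infty$ proves $V(\theta(t))=U(t)$.
\end{proof}

\subsection{Consequences for duality and computation}

Two natural approximations to the problem are to bound the dual potentials and
to enlarge the capacities slightly. Neither admits a convergence rate, even
with a constant depending on the data.

\begin{corollary}[Arbitrarily slow duality]\label{cor:dual}
Fix the weights and $\epsilon\ge0$. Let $\Delta:[1,\infty)\to(0,\infty)$ be
continuous, with $\Delta(R)\to0$ as $R\to\infty$. In either model there are
smooth feasible capacity densities $h$ such that, for all large $R$,
\[
V_\epsilon(h)-D_\epsilon^R(h)\ge\Delta(R),
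\qquad
V_\epsilon(h)-V_\epsilon(h+1/R)\ge\Delta(R).
\]
In particular, the dual problem has no continuous maximizer.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:values} to the continuous function with $U(0)=V_+$ and
\[
U(t)=\max\bigl\{V_-,\ V_+-\Delta(t^{-1/2})-t^{1/4}\bigr\}\qquad(t>0).
\]
Let $h$ be the capacity at $t=0$, so that $\|h_i^t-h_i\|_\infty=O(t)$. The
function $q\log q-q$ is $\frac12$-H\"older on $[0,5]$. Truncating the
maximizer in the definition of $\Phi$ therefore gives
\[
|\Phi_{\epsilon,b}(s)-\Phi_{\epsilon,b'}(s)|
\le|s|\,|b-b'|+O\bigl(\epsilon|b-b'|^{1/2}\bigr)\qquad(0\le b,b'\le5).
\]
For $t=R^{-2}$ and large $R$, formula \eqref{eq:dual} and weak duality yield
\[
D_\epsilon^R(h)\le D_\epsilon^R(h^t)+O(1/R)
\le V_+-\Delta(R)-R^{-1/2}+O(1/R).
\]
This proves the first inequality. For the second, note that $h^t\le h+1/R$ for
large $R$, so that $V_\epsilon(h+1/R)\le U(t)$.
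\end{proof}

A continuous function on $[0,1]$ or $[0,1]^2$ is \emph{computable} if an
algorithm produces rational polynomials approximating it uniformly to any
requested precision. A probability measure on $[0,1]$ is computable if an
algorithm approximates its integral of any given rational polynomial to any
requested precision.

\begin{corollary}[No computable feasible barycenter]\label{cor:computable}
In the uniform model there are computable smooth capacity densities $h$ such
that $\P_h$ is nonempty but contains no computable measure.
\end{corollary}

\begin{proof}
Choose the sequence $(L_n)$, the intervals, the bump functions, $\chi$, and
$\sigma$ computably. The series defining the uniform model have explicit tail
bounds, so $h^\theta$ is computable whenever $\theta$ is.

We use the classical fact that there are disjoint recursively enumerable sets
$A,B\subset\N$ that no recursive set separates \cite{soare}. Set $\theta_n=-1$
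if $L_n=s_j$ for some $j$ enumerated into $A$ within $n$ steps, or if
$L_n=-s_j$ for some $j$ enumerated into $B$ within $n$ steps. Otherwise set
$\theta_n=n$. Then $\theta$ is computable, and
\[
C(\theta)=\{s\in Q:s_j=-1\text{ for }j\in A,\ s_j=1\text{ for }j\in B\}
\ne\varnothing .
\]
If some $\nu\in\P_{h^\theta}$ were computable, we could compute, for each $j$,
a rational number within $\frac12$ of $S_j(\nu)$. By \eqref{eq:image}, the
signs of these numbers would separate $A$ from $B$.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

Feasibility and bounded capacity densities suffice for the existence and
duality theory of \cite{mg}. With three or more inputs, they do not suffice
for stability. Smoothness of the data, positivity of the capacities,
uniqueness of the optimizer, and entropic regularization are all compatible
with discontinuity at almost every parameter. The obstruction lies in the
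feasible set, so any general stability theorem needs a further hypothesis on
the constraints.

Strict feasibility is the natural candidate; compare the two-marginal duality
theory in \cite{kms}. It excludes our examples, in which every feasible tuple
saturates a fixed part of the capacity. Corollary~\ref{cor:dual} shows,
however, that the error made by adding slack to a feasible problem can vanish
arbitrarily slowly.

Two questions about the construction are left open. The uniform model has
capacities that vanish in places, while the positive model has inputs with
disconnected support. We do not know whether instability can occur with
uniform inputs and strictly positive smooth capacities at the same time. We
also do not know whether it can occur for capacities that are real analytic in
the space variables.

\appendix
\section{An estimate for two inputs}\label{sec:appendix}

For $p=2$, the problem is a single-commodity flow problem. The estimate needed
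in Proposition~\ref{prop:stable} follows by adapting two facts about finite
networks: the exchange argument for separable convex costs \cite{gv}, and the
square-root bound on the size of an acyclic flow \cite{kl}. For a kernel $T$
on a measure space $(\Omega,m)$, write
$\dv T(x)=\int(T(x,y)-T(y,x))\d m(y)$.

\begin{lemma}[Acyclic kernels]\label{lem:acyclic}
Let $m$ be finite, and let $T:\Omega^2\to[0,H]$ be measurable. Suppose that
every kernel $0\le T'\le T$ with $\dv T'=0$ vanishes almost everywhere. Then
\[
\iint T\d m\d m\le m(\Omega)\sqrt{H\,\|\dv T\|_{L^1(m)}}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $m(\Omega)=H=1$. Let $T^{(k)}$ be the $k$-fold composition
of $T$. The kernel $T(x,y)T^{(k)}(y,x)$ is at most $T$ and has zero
divergence, so it vanishes almost everywhere for each $k\ge1$. Sample
$x_1,\ldots,x_n$ independently from $m$, and put $w_{ab}=T(x_a,x_b)$ for
$a\ne b$. Almost surely this weighted graph has no directed cycle. Relabel the
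vertices so that $w_{ab}>0$ implies $a<b$.

Let $D_n=\sum_a|\sum_{b\ne a}(w_{ab}-w_{ba})|$. The weight leaving any initial
segment is at most $D_n/2$, so $\sum_{a<b}(b-a)w_{ab}\le nD_n/2$. For $r>0$,
\[
\sum_{a<b}w_{ab}
\le\sum_{a<b}\frac{b-a}{rn}w_{ab}+\sum_{a<b}\Bigl(1-\frac{b-a}{rn}\Bigr)_+
\le\frac{D_n}{2r}+\frac{rn^2}2 .
\]
Take expectations and divide by $n^2$. The law of large numbers gives
$n^{-2}\mathbb E D_n\to\|\dv T\|_{L^1}$. Optimizing in $r$ proves the claim.
\end{proof}

\begin{proposition}[Stability for two inputs]\label{prop:two}
Let $p=2$ and $\epsilon\ge0$. Let $h,h'$ be feasible capacity densities
bounded by $H$, with optimal tuples $\gamma,\gamma'$, and put
$\delta=\sum_i\|h_i-h_i'\|_{L^1(\xi_i)}$. Then
\[
\|\gamma_1-\gamma_1'\|+\|\gamma_2-\gamma_2'\|\le\delta+3\sqrt{2H\delta}.
\]
\end{proposition}

\begin{proof}
Write $\gamma_i=q_i\xi_i$ and $\gamma_i'=q_i'\xi_i$, and set
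\[
f_i=\min\{q_i',h_i,h_i'\}-\min\{q_i,h_i,h_i'\}.
\]
Then $|q_i'-q_i-f_i|\le|h_i-h_i'|$. Let $\Omega$ be the disjoint union of
$(K,\nu_1)$, $(K,\eta)$, and $(K,\nu_2)$, so that $m(\Omega)=3$. Regard $f_1$
as a flow from the first copy of $K$ to the second, and $f_2$ as a flow from
the second to the third, reversing the direction where they are negative. This
defines a kernel $0\le T\le H$. The flow defined in the same way by $q'-q$ has
zero divergence. Hence $\|\dv T\|_{L^1}\le2\delta$.

A divergence-free kernel below $T$ corresponds to functions $g_i$ between $0$
and $f_i$, with zero first marginals and equal second marginals. Then $q+g$ is
feasible for $h$, and $q'-g$ is feasible for $h'$. Both lie pointwise between
$q$ and $q'$. By convexity, the sum of their objectives is at most that of $q$
and $q'$. Both are therefore optimal, and uniqueness gives $g=0$.
Lemma~\ref{lem:acyclic} now yields $\sum_i\|f_i\|_{L^1}\le3\sqrt{2H\delta}$.
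\end{proof}

\end{document}
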